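# One Edge Erases Training: A Sharp Initialization Threshold for Graph Convolutional Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Known robustness bounds for Graph Neural Networks grow with the norm of the initial weights. Being upper bounds, they leave open whether a large initialization causes vulnerability, and how large is too large. We answer both questions for wide tanh Graph Convolutional Networks (GCNs) whose layers are all trained by gradient descent from Gaussian weights of variance $\sigma^2/\text{width}$. The threshold is $\sigma=1$. For every $\sigma>1$, one edge flip that creates a new aggregated feature erases the training of a sufficiently deep network: every node returns to its prediction at initialization. This holds on every connected graph. On expanders and block-structured graphs with $N$ nodes, depth $O(\log N)$ and polynomial width suffice, provided the new feature is polynomially separated from the others. For $\sigma\le1$ and the same depth, polynomially many worst-case flips barely move the average node's output. We exhibit bounded-degree graphs on which both initializations reach perfect clean test accuracy.

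## 1 Introduction

GCNs [1] can be fooled by editing the edges of their input [2, 3]. Ennadir, Lutzeyer, Vazirgiannis and Bergou [4] proposed that the initialization is partly responsible. For a network with $T$ layers trained for $t$ epochs, they bound the adversarial risk through
$$\prod_{i\le T}\big(2^t\|W_0^{(i)}\|+2^{t+1}\|W_*^{(i)}\|\big),$$
and their experiments show attacks succeeding more often as the initial variance grows.

Such a bound cannot show that any network is vulnerable. Nor does it locate the dangerous scale. A square Gaussian layer with variance $\sigma^2/\text{width}$ has norm about $2\sigma$, so the product of initial norms already diverges for $\sigma>1/2$.

We prove that the dependence on initialization is a phase transition, located at the Glorot scale $\sigma=1$ [5]. Our contributions are as follows.

- **Above the threshold, one edge erases training.** The effect of training on the attacked graph is exponentially small in the depth, at every node (Theorems 4 and 5). The attacker needs neither the weights nor the labels.
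- **At or below it, the network is stable.** Its risk is polynomial in depth and epochs (Theorem 6). However, no scale avoids both oversmoothing and erasure at large depth (Corollary 7).
- **Clean accuracy does not reveal the difference.** On explicit graphs, $\sigma=1$ and $\sigma=1.01$ both classify every test node correctly. The first withstands $N^{3/5}$ worst-case flips. Any single flip reduces the second to chance (Theorem 9).

## 2 Related Work

**Graph Adversarial Attacks.** Existing attacks use a few edges against a chosen node [2], or a fraction of all edges against the whole graph [3]. Stability results [4, 6] bound the damage from above. We prove that a single edge can affect the whole graph.

**Weight Initialization and Robustness.** For fully connected networks, [7, 8] relate sensitivity to the initialization, and [9] finds small adversarial perturbations after lazy training. These results concern continuous perturbations of one input.

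**Order, Chaos and Oversmoothing.** The order-to-chaos transition of fully connected networks was analyzed in [10, 11]. In the chaotic phase their tangent kernel becomes diagonal and they fail to generalize [12]. A GCN can still generalize, because its test nodes share a forward pass with its training nodes.

The closest work is that of Epping, René, Helias and Schaub [13]. Through a linear stability analysis, they find that a large variance prevents oversmoothing [14], and they report good accuracy at large depth. We prove that, in the bias-free model, this escape costs all structural robustness. The fully connected analysis follows a scalar recursion to its fixed point. Here the recursion is on $N\times N$ matrices, and our argument does not require it to converge.

We use the tangent kernel limit [15, 16], the Hermite expansion of deep kernels [17], and the representation of the logistic density as a Gaussian mixture [18]. The branching-process interpretation of deep kernels [19] motivated the comparison in Appendix B.

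## 3 Graph Adversarial Robustness

### 3.1 Preliminaries

Graphs are undirected, have $N\ge2$ nodes, and have a loop at each node. Let $d_v$ be the size of the neighborhood of $v$, including $v$. Put $\mathrm{vol}=\sum_vd_v$ and $\pi_v=d_v/\mathrm{vol}$. Row $v$ of the matrix $P$ is uniform on the neighborhood of $v$.

The rows $x_v$ of the feature matrix $X$ are **nonnegative unit vectors**, such as normalized bag-of-words or one-hot features. Let $\mu\ge N^{-1/2}$ be the distance from the origin to their convex hull. The symbol $\circ$ denotes the entrywise product. Constants $c,C>0$ depend only on $\sigma$ unless stated otherwise.

**GCNs.** With $\phi=\tanh$ and hidden width $m$, the network is
$$Z^{(1)}=\sigma PXW^{(1)},\qquad Z^{(\ell+1)}=\frac{\sigma}{\sqrt m}P\,\phi(Z^{(\ell)})\,W^{(\ell+1)},\qquad f=Z^{(T)}\in\mathbb R^N .$$
All weights start as independent standard Gaussians. The prediction at $v$ is $\operatorname{sign}f(v)$. Section 5 treats other aggregations.

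**Problem Setup.** A set $I$ of $n$ nodes has labels $y_i=\pm1$. All layers are trained by gradient descent on $\mathcal L=\frac1n\sum_{i\in I}\zeta(y_if(i))$. The loss $\zeta(s)$ is $\frac12(1-s)^2$ or $4\log(1+e^{-s})$, so that $\sup\zeta''=1$.

Define $K_1=\Theta_1=\sigma^2PXX^\top P^\top$ and, with $z\sim\mathcal N(0,K_\ell)$,
$$
\begin{aligned}
K_{\ell+1}&=\sigma^2P\,\mathbb E[\phi(z)\phi(z)^\top]P^\top,\\
\Theta_{\ell+1}&=K_{\ell+1}+\sigma^2P\big(\mathbb E[\phi'(z)\phi'(z)^\top]\circ\Theta_\ell\big)P^\top .
\end{aligned}\tag{1}
$$
To evaluate one network on several graphs, we apply (1) to their disjoint union. Write $\Theta_T(u,v)=\langle\Psi_u,\Psi_v\rangle$. The vector $\Psi_v$, constructed in Appendix A, represents the gradient of $f(v)$ and has one block per layer. The infinite-width network after $t$ epochs is
$$f_t(v)=f_0(v)+\langle\Psi_v,\vartheta_t\rangle,\qquad f_0\sim\mathcal N(0,K_T),\tag{2}$$
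where $\vartheta_t$ follows gradient descent on $\mathcal L$ from $0$. This loss is $L$-smooth with $L=\lambda_{\max}(\Theta_T|_{I\times I})/n$. As in [4], the step size satisfies $\eta\le1/L$. Throughout, $t\ge1$ and $0<\delta<1/2$.

**Lemma 1.** *Fix the training graph and one further graph on $N$ nodes. If $m\ge(Ne^Tt/\delta)^C$, the width-$m$ network can be coupled with (2) so that, with probability at least $1-\delta$, their outputs on both graphs differ by at most $\delta$ during the first $t$ epochs.*

This is a quantitative form of the standard kernel limit. Appendix G gives a proof.

### 3.2 Attacks and Adversarial Risk

After training on $G$, the attacker substitutes a graph $G'$ on the same nodes, with matrix $P'$ and nonnegative unit features $X'$. We write $v'$ for the copy of $v$ in $G'$. A node-averaged version of the risk in [4] is
$$\mathcal R_b=\mathbb E\max_{G'}\sum_v\pi_v\,|f_t(v')-f_t(v)| .$$
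The maximum is over graphs obtained by at most $b\ge1$ edge flips, with $X'=X$. The expectation is over the initialization.

An attack can only matter if aggregation detects it. The next definition quantifies this.

**Definition 2 (Novelty).** Let $\mathcal X$ and $\mathcal X'$ be the sets of rows of $PX$ and $P'X'$. Regard $h_x(g)=\phi(\sigma\langle g,x\rangle)$ as a vector in Gaussian $L^2$. The novelty of the attack is
$$\varepsilon=\max_{\xi\in\mathcal X'\setminus\mathcal X}\operatorname{dist}\big(h_\xi,\ \operatorname{span}\{h_x:x\in\mathcal X\cup\mathcal X',\ x\ne\xi\}\big),$$
with $\varepsilon=0$ if $\mathcal X'\subseteq\mathcal X$.

Novelty is positive whenever some new aggregated feature is parallel to no other. With one-hot features and neighborhoods of size at most $\Delta$, joining two non-isolated nodes at distance at least three gives $\varepsilon\ge c\Delta^{-3}$. Appendix A proves both facts.

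**Definition 3 (Block number).** For $\sigma>1$, let $\lambda_\sigma>0$ be the constant specified in Appendix B. The block number of a graph is the least $k$ for which there are $B\ge1$ and a matrix $P_0$ with at most $k$ distinct rows such that
$$|P_0(u,v)|\le B\pi_v,\qquad \|P-P_0\|_{L^2(\pi)\to L^2(\pi)}\le\lambda_\sigma/B^2 .$$

Every graph has $k\le N$, by taking $P_0=P$. An expander whose nontrivial eigenvalues have modulus at most $\lambda_\sigma$ has $k=1$. A graph made of a few comparably sized, strongly expanding communities with few edges between them has bounded $k$.

## 4 On the Effect of Initialization

Call $\vartheta$ an *update learned on $G$* if it lies in the span of the layer blocks of the vectors $\Psi_u$, $u\in G$. This covers gradient descent, minibatches, momentum, layerwise step sizes, and training the last layer alone.

**Theorem 4.** *Let $\sigma>1$. Suppose $G'$ is connected, with diameter at most $r$, neighborhoods of size at most $\Delta$, block number $k$ and novelty $\varepsilon>0$. For every depth $T>r$ and every update $\vartheta$ learned on $G$,*
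$$\max_v|\langle\Psi_{v'},\vartheta\rangle|\le\varepsilon^{-2}\Delta^{Cr}e^{-cT/k^2}\,\|\vartheta\| .$$

The proof is in Appendix B. It splits each attacked representation into a part generated by the old features and an orthogonal part created by the attack. Aggregation carries the new part to every node. The cubic Hermite component of tanh then makes it grow faster than the old part. Their sum is bounded, so the old part must decay, and training can act only through the old part.

The untrained outputs do not decay. They therefore determine the predictions.

**Theorem 5 (One edge erases training).** *Under the assumptions of Theorem 4, let*
$$T\ge Ck^2\Big(r\log\Delta+\log\frac{t}{\varepsilon\delta}\Big),$$
*and let the width be infinite or at least $e^{CT}$. With probability at least $1-\delta$, simultaneously for all nodes $v$,*
$$|f_t(v')-f_0(v')|\le\delta\qquad\text{and}\qquad\operatorname{sign}f_t(v')=\operatorname{sign}f_0(v').$$
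*Hence each node of $G'$ is classified correctly with probability within $\delta$ of $1/2$. If $\Delta$ bounds the neighborhoods of both graphs and $\sigma\ge5\Delta$, the factor $k^2$ can be dropped.*

The proof is in Appendix C. Suppose $k$ is bounded, $r\log\Delta=O(\log N)$, and $t/(\varepsilon\delta)$ is polynomial in $N$. Then logarithmic depth and polynomial width suffice.

Longer training does not help a network that avoids oversmoothing. For the square loss, $\|\vartheta_t\|$ never exceeds the norm of the least-norm interpolating update. Since $\Theta_T\succeq K_T$, this gives
$$\|\vartheta_t\|^2\le \frac{2n\mathcal L_0}{\lambda_{\min}(K_T|_{I\times I})},$$
where $\mathcal L_0$ is the initial loss. If this eigenvalue is $e^{-o(T)}$, Theorem 4 gives erasure at infinite width uniformly over all epochs.

The other side of the threshold behaves differently.

**Theorem 6.** *Let $\sigma\le1$. For every graph and every depth, at infinite width,*
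$$\mathcal R_b\le\frac{Cb}{\mathrm{vol}}\left(\frac{T^{7/2}\sqrt t}{\mu}+T\sigma^T\sqrt{b\log N}\right).$$
*For $\sigma>1$ the same bound holds with an additional factor $e^{CT}$.*

The proof is in Appendix D. When $T$, $t$ and $1/\mu$ are $N^{o(1)}$, constant risk at $\sigma\le1$ requires $N^{2/3-o(1)}$ flips. It requires $N^{1-o(1)}$ flips if also $\sigma^T\le N^{-1/2}$. The second statement shows that, for such $t$ and $\mu$, one flip cannot cause constant risk at depth $o(\log N)$. The logarithmic depth in Theorem 5 therefore has optimal order.

Small scales eventually oversmooth. Combining the two regimes gives the following impossibility result, also proved in Appendix D.

**Corollary 7.** *Fix any $\sigma>0$, a graph $G$, and a connected $G'$ with positive novelty. If $T\to\infty$ and $t=e^{o(T)}$, then at infinite width*
$$\max_{u,v}\big|\mathbb Ef_t(u')-\mathbb Ef_t(v')\big|\to0 .$$

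Thus no scale preserves an expected margin between the classes at large depth.

## 5 Generalization to Other Models

Erasure does not depend on mean aggregation.

**Theorem 8.** *Replace $P,P'$, in the network and in Definition 2, by nonnegative matrices $S,S'$ whose positive entries are the edges and loops of $G,G'$. Suppose $G'$ is connected, the novelty is positive, and $\sigma\varrho>1$, where $\varrho$ is the spectral radius of $S'$. There are $c,C>0$, depending on $\sigma$ and the two inputs but not on $T$, such that every update learned on $G$ satisfies*
$$\max_v|\langle\Psi_{v'},\vartheta\rangle|\le Ce^{-cT}\|\vartheta\|,\qquad\text{while}\qquad\min_v\operatorname{Var}f_0(v')\ge c .$$

The proof is in Appendix E. The symmetric normalization used in [4] has $\varrho=1$, so erasure again occurs for every $\sigma>1$. For sum aggregation, $\varrho$ is at least the average neighborhood size, so even the Glorot scale suffers erasure.

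## 6 An Explicit Benchmark

In place of experiments, we analyze a family on which both regimes can be compared exactly.

Take two copies of a non-bipartite $(\Delta-2)$-regular Ramanujan graph, meaning one whose nontrivial adjacency eigenvalues have modulus at most $2\sqrt{\Delta-3}$. Infinite families exist for arbitrarily large $\Delta$ [20]. Join corresponding nodes and add loops. The two copies are the two classes, with features $e_1$ and $e_2$. Label one node in each class, and use the square loss with $\eta=1/L$.

**Theorem 9.** *For every $\sigma_1>1$ there are constants $\Delta$ and $C_1$ with the following property. Take infinite width, $T=\lceil C_1\log N\rceil$ and $t=\lceil N^{1/10}\rceil$. As $N\to\infty$:*

1. *For every fixed $\sigma>0$, all nodes of $G$ are classified correctly with probability tending to one.*
2. *For $\sigma\le1$, the accuracy under the worst $N^{3/5}$ edge flips tends to one in probability.*
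3. *For $\sigma=\sigma_1$ and every single edge insertion or deletion, the expected accuracy is within $1/N$ of $1/2$.*

The proof is in Appendix F. The failure in the third statement occurs even though each node's feature reveals its label.

## 7 Conclusion & Limitations

Initialization can cause structural vulnerability, as [4] suggested, and in deep tanh GCNs it does so abruptly. Crossing $\sigma=1$ can reduce the attacker's required budget from a power of $N$ to one edge without changing clean accuracy.

The results concern wide networks in the kernel regime, with nonnegative features and without biases, residual connections or normalization. They do not explain the two-layer experiments of [4]. For arbitrary graphs and moderate $\sigma$, our depth bound contains the factor $k^2\le N^2$, and we do not know whether it can be removed.

# Supplementary Material

Matrix inequalities are entrywise unless indicated otherwise. We write $\langle A,A'\rangle=\sum_{u,v}A_{uv}A'_{uv}$, and PSD means positive semidefinite.

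## A Preliminary Facts

**Hermite coefficients.** The product formula $\cosh x=\prod_{i\ge1}\big(1+x^2/(\pi(i-\frac12))^2\big)$ gives
$$\phi'(x)=\mathbb Ee^{-Yx^2},$$
where $Y$ is a sum of independent exponential variables and $\mathbb EY=1$. For a standard Gaussian $g$,
$$\mathbb E\phi'(x+\sqrt qg)=\mathbb E\big[(1+2Yq)^{-1/2}e^{-Yx^2/(1+2Yq)}\big].$$
Differentiate at $x=0$. For $j=2i+1$ we obtain $\mathbb E\phi^{(j)}(\sqrt qg)=(-1)^i\sqrt{j!}\,a_j(q)$, where
$$a_j(q)=\frac{(2i)!}{i!\sqrt{j!}}\,\mathbb E\big[Y^i(1+2Yq)^{-i-1/2}\big].$$
These coefficients are positive and decreasing in $q$. Put $a_j=0$ for even $j$. Jensen's inequality gives $a_1(q)\ge(1+2q)^{-1/2}$.

At a given layer, let $q_v=K(v,v)$ and
$$F_{uv}(s)=\sum_ja_j(q_u)a_j(q_v)s^j .$$
By Mehler's formula, the two expectations in (1) have entries $F_{uv}(K_{uv})$ and $F'_{uv}(K_{uv})$. In particular, all $K_\ell$ and $\Theta_\ell$ are entrywise nonnegative.

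**Feature vectors.** Let $\mathcal H_1$ be the feature space and $\mathcal H_{\ell+1}=\bigoplus_{j\ge0}\mathcal H_\ell^{\otimes j}$. Starting from $h_v^0=x_v$, define
$$z_v^\ell=\sigma\sum_wP_{vw}h_w^{\ell-1},\qquad h_v^\ell=\bigoplus_ja_j(q_v)(z_v^\ell)^{\otimes j},\qquad\dot h_v^\ell=\bigoplus_{j\ge1}\sqrt j\,a_j(q_v)(z_v^\ell)^{\otimes(j-1)},$$
$$\Psi_v^1=z_v^1,\qquad\Psi_v^{\ell+1}=z_v^{\ell+1}\oplus\sigma\sum_wP_{vw}\,\dot h_w^\ell\otimes\Psi_w^\ell .$$
The Gram matrices of $z^\ell$ and $\Psi^\ell$ are $K_\ell$ and $\Theta_\ell$. We set $\Psi_v=\Psi_v^T$.

Since $|\phi|,|\phi'|,|\phi''|\le1$, both $h$ and $\dot h$ are 1-Lipschitz functions of $z$. Moreover $\|h\|\le\min(1,\|z\|)$ and $\|\dot h\|\le1$. Consequently
$$\|z_v^\ell\|\le\min(\sigma,\sigma^\ell),\qquad\|\Psi_v^\ell\|^2\le\ell\sigma^{2\ell}.\tag{3}$$

**Training.** The descent lemma gives $\sum_s\|\vartheta_{s+1}-\vartheta_s\|^2\le2\eta\mathcal L_0$. By Cauchy–Schwarz and (3),
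$$\|\vartheta_t\|^2\le2t\mathcal L_0/L,\qquad\mathbb E\mathcal L_0\le C.\tag{4}$$
Let $Q_\ell=\max_vK_\ell(v,v)$. Keeping only the linear term of $F$ gives $K_{\ell+1}\ge\sigma^2(1+2Q_\ell)^{-1}PK_\ell P^\top$. Since $L\ge n^{-2}\mathbf 1_I^\top K_T\mathbf 1_I$,
$$L\ge\mu^2\sigma^{2T}\prod_{\ell<T}(1+2Q_\ell)^{-1}.\tag{5}$$

**Novelty.** Suppose a unit tensor $U$ of odd order $j$ satisfies $\langle U,x^{\otimes j}\rangle=0$ for all aggregated features $x\ne\xi$. Testing the vectors $h^1$ against $U$ gives
$$\varepsilon\ge a_j(\sigma^2)\,\sigma^j\,|\langle U,\xi^{\otimes j}\rangle|.\tag{6}$$
If $\xi$ is parallel to no other $x$, take a product of linear forms, each vanishing at one $x$ but not at $\xi$. Repeat a factor if needed to make the degree odd.

For one-hot features and a new edge $uv$ between nodes at distance at least three, choose an old neighbor $w\neq u$ of $u$. Only the new neighborhood of $u$ contains all of $u,v,w$. Taking $U=e_u\otimes e_v\otimes e_w$ gives $\varepsilon\ge c\Delta^{-3}$.

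## B Proof of Theorem 4

All matrices in this proof refer to $G'$, and we drop the primes. Note that $\Delta\ge2$ and $N\le\Delta^r$. Set
$$\alpha=(1+2\sigma^2)^{-1/2},\quad q_0=\frac{\sigma-1}2,\quad\tau=\frac{1-\sigma^{-1/2}}2,\quad\lambda_\sigma=\min\Big\{\frac{\alpha^2}6,\frac{\tau\sqrt{q_0}}{8\sigma}\Big\}.$$
Take $P_0,B$ from Definition 3, and let $\lambda\le\lambda_\sigma/B^2$ be the operator norm of $P-P_0$.

### Step 1: The subspace that training can reach

Let $\xi$ attain the novelty. There is a unit vector $e\in\mathcal H_2$ with $\langle e,h^1_v\rangle=\varepsilon$ on the set $U$ of attacked nodes whose aggregated feature is $\xi$. It is orthogonal to all other vectors $h^1$, in both graphs.

Put $\mathcal A_2=e^\perp$, and let $\mathcal B_2$ be the whole space containing the vectors $\Psi^2$. For $\ell\ge2$, define
$$\mathcal A_{\ell+1}=\bigoplus_{j\ge0}\mathcal A_\ell^{\otimes j},\qquad\mathcal B_{\ell+1}=\mathcal A_{\ell+1}\oplus(\mathcal A_{\ell+1}\otimes\mathcal B_\ell).$$
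By induction, every clean $z^\ell$ lies in $\mathcal A_\ell$, and every layer block of a clean $\Psi^\ell$ lies in $\mathcal B_\ell$. Hence $\vartheta\in\mathcal B_T$.

Let $\underline K_\ell$ and $\underline\Theta_\ell$ be the Gram matrices of the projections of the attacked $z^\ell$ and $\Psi^\ell$ onto these subspaces. Then
$$|\langle\Psi_v,\vartheta\rangle|^2\le\underline\Theta_T(v,v)\,\|\vartheta\|^2.\tag{7}$$
Projection commutes with aggregation and with tensor products. Thus, for $\ell\ge2$,
$$\underline K_{\ell+1}=\sigma^2PF(\underline K_\ell)P^\top,\qquad\underline\Theta_{\ell+1}=\underline K_{\ell+1}+\sigma^2P\big(F'(\underline K_\ell)\circ\underline\Theta_\ell\big)P^\top.\tag{8}$$
Here $F$ acts entrywise, with coefficients determined by the unprojected variances.

Put $D_\ell=K_\ell-\underline K_\ell$. The first projection subtracts $\varepsilon^2\mathbf 1_U\mathbf 1_U^\top$ from the Gram matrix of $h^1$. The result is nonnegative because $\varepsilon\le\|h_\xi\|$. Therefore
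$$D_2=\sigma^2\varepsilon^2(P\mathbf 1_U)(P\mathbf 1_U)^\top,$$
and induction gives $0\le\underline K_\ell\le K_\ell$ and $\underline\Theta_\ell\ge0$.

At a given layer, define
$$\Gamma=\frac{F(K)}{K},\qquad\underline\Gamma=\frac{F(\underline K)}{\underline K},\qquad\Lambda=\frac{F(K)-F(\underline K)}{K-\underline K}.$$
The quotients are entrywise and understood through their power series. We have
$$D_{\ell+1}=\sigma^2P(\Lambda\circ D_\ell)P^\top.\tag{9}$$

Call a matrix a *multiplier* if it is PSD with entries in $[\alpha^2,1]$. Each of $\Gamma,\underline\Gamma,\Lambda,F'(\underline K)$ is a multiplier. They are PSD by the Schur product theorem. Their terms with $j=1$ are at least $\alpha^2$, and they are bounded by $F'(K)\le1$.

Comparing the series term by term, and keeping the excess at $j=3$, gives
$$\Lambda\ge\underline\Gamma+c_1K^{\circ2},\qquad\Lambda\ge F'(\underline K)+c_1D^{\circ2},\qquad c_1=a_3(\sigma^2)^2.\tag{10}$$

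### Step 2: The new part reaches every node

By (9), $D_{\ell+1}\ge\alpha^2PD_\ell P^\top$. Every entry of $P^r$ is at least $\Delta^{-r}$. Hence every entry of $D_{r+1}$ is at least $\varepsilon^2(\alpha/\Delta)^{2r}$. Together with (3), this gives a number $1\le M\le\varepsilon^{-2}\Delta^{Cr}$ such that
$$\underline K_{r+1}\le MD_{r+1},\qquad\underline\Theta_{r+1}\le MD_{r+1}.\tag{11}$$

### Step 3: An invariant class of test matrices

For a nonnegative matrix $R$, write $R(A)$ for the sum of its entries in $A\subseteq V\times V$, where $V$ is the node set. Put
$$|R|=R(V\times V),\qquad\|R\|_\pi^2=\sum_{u,v}\frac{R_{uv}^2}{\pi_u\pi_v}.$$
Let $\mathcal C$ consist of the nonzero, nonnegative PSD matrices with $\|R\|_\pi\le2B^2|R|$. Define $\mathcal C^+\supseteq\mathcal C$ in the same way with $2B^2/\alpha^2$. Both contain $\pi\pi^\top$. They have two properties.

(a) If $R\in\mathcal C$ and $\Xi$ is a multiplier, then $R\circ\Xi\in\mathcal C^+$.

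(b) If $\Pi\in\mathcal C^+$, then $R=P^\top\Pi P\in\mathcal C$ and $|R|=|\Pi|$.

Property (a) follows from the Schur product theorem and the bounds on the entries of $\Xi$.

For (b), consider densities with respect to $\pi\otimes\pi$. By reversibility, the density of $R$ is $P\otimes P$ applied to the density of $\Pi$. The operator $P_0\otimes P_0$ maps the latter to a function bounded by $B^2|\Pi|$. The difference between these operators has norm at most $\lambda(2+\lambda)\le3\lambda$. Therefore
$$\|R\|_\pi\le B^2|\Pi|+3\lambda\|\Pi\|_\pi\le2B^2|\Pi| .$$

### Step 4: The nonlinearity stays active

This is the essential use of $\sigma>1$. Let
$$\gamma_\ell=\inf_{\Pi\in\mathcal C^+}\frac{\langle\Pi,K_\ell\rangle}{|\Pi|}.$$
We claim that, for a constant $c_0=c_0(\sigma)\in(0,1]$,
$$\gamma_\ell\ge\min\{\sigma^{(\ell-1)/2}/N,\ c_0/k\}.\tag{12}$$

Fix $\Pi\in\mathcal C^+$ with $|\Pi|=1$, and put $R=P^\top\Pi P$. The features are nonnegative unit vectors and $R$ is PSD, so
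$$\langle\Pi,K_1\rangle\ge\operatorname{tr}R\ge1/N .$$
For the induction, use $\langle\Pi,K_{\ell+1}\rangle=\sigma^2\langle R\circ\Gamma,K_\ell\rangle$. Let $H=\{v:K_\ell(v,v)\ge q_0\}$.

*Case 1: $R(H\times V)<\tau$.* If both nodes lie outside $H$, then $\sigma^2\Gamma_{uv}\ge\sigma^2/(1+2q_0)=\sigma$. Thus
$$\sigma^2|R\circ\Gamma|\ge\sigma(1-2\tau)=\sqrt\sigma .$$
By (a), $\langle\Pi,K_{\ell+1}\rangle\ge\sqrt\sigma\,\gamma_\ell$.

*Case 2: $R(H\times V)\ge\tau$.* Let $A$ be the set of nodes satisfying
$$\big\|\sigma\big((P-P_0)h^{\ell-1}\big)_v\big\|^2>q_0/4 .$$
The operator norm bound also applies to Hilbert-valued functions. Markov's inequality therefore gives $\pi(A)\le4\sigma^2\lambda^2/q_0$. By Cauchy–Schwarz,
$$R(A\times V)\le2B^2\sqrt{\pi(A)}\le\tau/2 .$$

Split $H\setminus A$ into $H_1,\dots,H_k$ according to the rows of $P_0$. Two nodes in the same part satisfy $\|z_u^\ell-z_v^\ell\|^2\le q_0$, and hence $K_\ell(u,v)\ge q_0/2$. Since $R$ is PSD and $|R|=1$,
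$$\frac\tau2\le\sum_iR(H_i\times V)\le\sum_i\sqrt{R(H_i\times H_i)}\le\Big(k\sum_iR(H_i\times H_i)\Big)^{1/2}.$$
It follows that $\langle\Pi,K_{\ell+1}\rangle\ge\sigma^2\alpha^2q_0\tau^2/(8k)$.

The two cases give $\gamma_{\ell+1}\ge\min\{\sqrt\sigma\gamma_\ell,c_0/k\}$, which proves (12).

Steps 3 and 4 apply to any graph with $P_0=P$, $k=N$ and $B=1/\min_v\pi_v$. In that case $e_ve_v^\top\in\mathcal C$. So on every graph,
$$K_\ell(v,v)\ge c_0/N.\tag{13}$$

### Step 5: The old part decays

Write $A\preccurlyeq A'$ if $\langle\Pi,A\rangle\le\langle\Pi,A'\rangle$ for all $\Pi\in\mathcal C^+$. For $\ell\ge r+1$, let $\omega_\ell,\nu_\ell\ge0$ be the least constants such that
$$\underline K_\ell\preccurlyeq\omega_\ell D_\ell,\qquad\underline\Theta_\ell\preccurlyeq\nu_\ell D_\ell .$$
By (11), both start at most $M$. Since $K_\ell=\underline K_\ell+D_\ell$, the first relation implies
$$\underline K_\ell\preccurlyeq\frac{\omega_\ell}{1+\omega_\ell}K_\ell,\qquad\frac{1}{1+\omega_\ell}K_\ell\preccurlyeq D_\ell .$$

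Again fix $\Pi\in\mathcal C^+$ with $|\Pi|=1$, and put $R=P^\top\Pi P$. By (8), (9), (a) and (b),
$$\langle\Pi,\underline K_{\ell+1}\rangle\le\frac{\sigma^2\omega_\ell}{1+\omega_\ell}\langle R\circ\underline\Gamma,K_\ell\rangle,\qquad\langle\Pi,D_{\ell+1}\rangle\ge\frac{\sigma^2}{1+\omega_\ell}\langle R\circ\Lambda,K_\ell\rangle .$$
Jensen's inequality and $\underline\Gamma\le1$ give
$$\langle R,K_\ell^{\circ3}\rangle\ge\langle R,K_\ell\rangle^3\ge\gamma_\ell^2\,\langle R\circ\underline\Gamma,K_\ell\rangle .$$
The first inequality of (10) now yields
$$\omega_{\ell+1}\le\frac{\omega_\ell}{1+c_1\gamma_\ell^2}.\tag{14}$$

Similarly, (8) and (a) give
$$\langle\Pi,\underline\Theta_{\ell+1}-\underline K_{\ell+1}\rangle\le\sigma^2\nu_\ell\,\langle R\circ F'(\underline K_\ell),D_\ell\rangle .$$
Since $\langle R,D_\ell\rangle\ge\gamma_\ell/(1+\omega_\ell)$, Jensen's inequality gives
$$\langle R,D_\ell^{\circ3}\rangle\ge\frac{\gamma_\ell^2}{(1+\omega_\ell)^2}\,\langle R\circ F'(\underline K_\ell),D_\ell\rangle .$$
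Using (9) and the second inequality of (10), we obtain
$$\nu_{\ell+1}\le\omega_{\ell+1}+\frac{\nu_\ell}{1+c_1\gamma_\ell^2/(1+\omega_\ell)^2}.\tag{15}$$

In particular, $\omega_\ell\le M$ and $\nu_\ell\le\ell M$ throughout. Define $\kappa$ by $e^\kappa=1+c_1c_0^2/(4k^2)$. By (12), there is an $\ell_0$ with $r+1\le\ell_0\le Cr\log\Delta$ such that $\gamma_\ell\ge c_0/k$ for all $\ell\ge\ell_0$. Put $\ell_1=\ell_0+\lceil\kappa^{-1}\log M\rceil$.

For $\ell\ge\ell_1$, (14) gives $\omega_\ell\le e^{-\kappa(\ell-\ell_1)}\le1$. Then (15) gives $\nu_{\ell+1}\le\omega_{\ell+1}+e^{-\kappa}\nu_\ell$. Hence, for every $T>r$,
$$\nu_T\le TMe^{-\kappa(T-\ell_1)}\le\varepsilon^{-4}\Delta^{Cr}e^{-\kappa T/2}.$$
The last step uses $e^{\kappa\ell_1}\le M\Delta^{Cr}$ and $Te^{-\kappa T/2}\le2/\kappa\le CN^2$.

Finally, test against $\pi\pi^\top$:
$$\pi_v^2\,\underline\Theta_T(v,v)\le\pi^\top\underline\Theta_T\pi\le\sigma^2\nu_T .$$
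Since $\pi_v\ge N^{-2}$ and $\kappa\ge c/k^2$, inequality (7) proves the theorem. ∎

## C Proof of Theorem 5

First take infinite width. Applying (13) to $G$ gives $L\ge c_0/N^2$. By (4) and Markov's inequality, $\|\vartheta_t\|\le CN\sqrt{t/\delta}$ with probability at least $1-\delta/3$.

Set $s=c\delta N^{-3/2}$, with $c\le1/3$ small. Applying (13) to $G'$ and bounding the Gaussian density shows that
$$\min_v|f_0(v')|>3s$$
with probability at least $1-\delta/3$. On both events, Theorem 4 and the assumed depth give $|f_t(v')-f_0(v')|\le s$ for all $v$. The signs therefore agree.

At finite width, apply Lemma 1 with accuracy $s$. Since $e^T\ge Nt/\delta$, width $e^{CT}$ suffices. The outputs at epochs $0$ and $t$ then have the same sign and differ by at most $3s\le\delta$. Each initial sign is a fair coin, by symmetry of the last layer.

Now suppose $\sigma\ge5\Delta$. Jensen's inequality gives $\phi'(x)\ge e^{-x^2}$. Hence $\mathbb E\phi'(z_w)^2\ge(1+4\sigma^2)^{-1/2}$ in (1). Keeping only the diagonal terms on $G$,
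$$\min_v\Theta_{\ell+1}(v,v)\ge\frac{\sigma^2}{\Delta\sqrt{1+4\sigma^2}}\min_v\Theta_\ell(v,v)\ge2\min_v\Theta_\ell(v,v).$$
Also $\Theta_1(v,v)\ge\sigma^2/\Delta\ge2$, so $L\ge2^T/N$. Use this in (4), bound $e^{-cT/k^2}$ by one in Theorem 4, and argue as above. ∎

## D Proofs of Theorem 6 and Corollary 7

**Theorem 6.** If the neighborhood of $v$ changes in $b_v$ places, then $\|P_v-P'_v\|_1\le2b_v/d_v$. Thus
$$\sum_v\pi_v\|P_v-P'_v\|_1\le\beta:=4b/\mathrm{vol}.$$
Define
$$u_\ell=\sigma^{-\ell}\sum_v\pi_v\|z_v^\ell-z_{v'}^\ell\|,\qquad U_\ell=\sigma^{-\ell}\sum_v\pi_v\|\Psi_v^\ell-\Psi_{v'}^\ell\| .$$
Use $Py-P'y'=P(y-y')+(P-P')y'$, stationarity of $\pi$, the Lipschitz bounds and (3). They give $u_1=U_1\le\beta$ and
$$u_{\ell+1}\le u_\ell+\beta,\qquad U_{\ell+1}\le u_{\ell+1}+U_\ell+\sqrt\ell\,(\sigma^\ell u_\ell+\beta).$$
Consequently
$$u_T\le T\beta,\qquad U_T\le2T^{5/2}\max(1,\sigma)^T\beta .$$

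Let $\sigma\le1$. Since $\phi^2=1-\phi'$,
$$\mathbb E\phi(\sqrt qg)^2\le1-(1+2q)^{-1/2}\le\frac q{1+q}.$$
It follows that $Q_\ell\le1/\ell$. By (5),
$$L\ge\mu^2\sigma^{2T}/T^2.\tag{16}$$
By (4), the trained term of (2) contributes at most $C\beta T^{7/2}\sqrt t/\mu$ to the risk.

For each attack, Minkowski's inequality bounds the $L^p$ norm of $\sum_v\pi_v|f_0(v)-f_0(v')|$ by $\sqrt p\,T\sigma^T\beta$. There are at most $N^{2b}$ attacks. Taking $p=2b\log N$ bounds the expected maximum by $CT\sigma^T\beta\sqrt{b\log N}$. Adding the two contributions proves the first claim.

For $\sigma>1$, replace (16) by $L\ge\mu^2e^{-CT}$, which also follows from (5). ∎

**Corollary 7.** For $\sigma>1$, combine Theorem 4, (4), $L\ge c_0/N^2$ and $\mathbb Ef_0=0$.

For $\sigma\le1$, work on $G'$ and put
$$\operatorname{osc}(y)^2=\sum_{u,v}\pi_u\pi_v\|y_u-y_v\|^2 .$$
Aggregation contracts this quantity by a factor $\rho<1$, because $G'$ is connected and has loops. The Lipschitz bounds give $\operatorname{osc}(z^\ell)\le2(\sigma\rho)^\ell$ and
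$$\operatorname{osc}(\Psi^{\ell+1})\le\operatorname{osc}(z^{\ell+1})+\sigma\rho\big(\operatorname{osc}(\Psi^\ell)+\sqrt\ell\operatorname{osc}(z^\ell)\big).$$
Hence $\operatorname{osc}(\Psi^T)\le4T^{3/2}(\sigma\rho)^T$. By (4) and (16),
$$\mathbb E\operatorname{osc}(f_t)\le CT^{5/2}\sqrt t\,\rho^T/\mu\to0 .\qquad∎$$

## E Proof of Theorem 8

Since $|\phi|\le1$, all variances are at most some $\bar q$ independent of depth. Step 1 of Appendix B therefore holds with $S'$ in place of $P$, with $\alpha=(1+2\bar q)^{-1/2}$ and $c_1=a_3(\bar q)^2$. Step 2 holds with a finite $M$, because $(S')^r$ has positive entries.

Choose $w>0$ with $S'w=\varrho w$. The matrix
$$P=\varrho^{-1}\operatorname{diag}(w)^{-1}S'\operatorname{diag}(w)$$
is stochastic. Divide entry $(u,v)$ of $K,\underline K,D,\underline\Theta$ by $w_uw_v$. The resulting matrices satisfy the same recursions with this $P$, scale $\sigma\varrho$, and unchanged multipliers. Inequality (10) persists with $c_1\min_vw_v^4$ in place of $c_1$.

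Take $\mathcal C=\mathcal C^+$ to be all nonzero, nonnegative PSD matrices. Properties (a) and (b) are then immediate.

In Step 4, define $q_0,\tau$ using $\sigma\varrho$, and define $H$ using the original variances. We have $\gamma_1>0$. Case 1 gains a factor $\sqrt{\sigma\varrho}$. In Case 2, splitting $H$ into singletons gives the lower bound
$$\frac{\alpha^2q_0\tau^2}{N\max_vw_v^2}.$$
Thus $\inf_\ell\gamma_\ell>0$, which proves the variance bound. Step 5 then gives exponential decay of $\nu_T$. Test against $e_ve_v^\top$ and apply (7). The finitely many depths $T\le r$ are absorbed into $C$. ∎

## F Proof of Theorem 9

We first check the hypotheses of Theorem 5 after any single flip, for large $\Delta$.

**Diameter.** The eigenvalue bound gives each Ramanujan graph diameter $O(\log N/\log\Delta)$. Every non-loop edge of $G$ lies on a four-cycle, so a deletion increases distances by at most two. Thus $r\log(\Delta+1)=O(\log N)$, with an absolute constant.

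**Block number.** Let $P_0$ average uniformly over the node's own class. In Euclidean operator norm,
$$\|P-P_0\|\le(2\sqrt\Delta+2)/\Delta,\qquad\|P'-P\|\le3/\Delta .$$
The stationary distribution of $G'$ is within a factor $3/2$ of uniform. We may therefore take $B=3$, and $k\le2$ once $\Delta$ is large in terms of $\sigma_1$.

**Novelty.** Every aggregated feature has the form $(1-s,s)$. The clean values are $s=1/\Delta$ and $s=1-1/\Delta$. At an endpoint of the flip, the fraction of neighbors in the opposite class becomes one of
$$0,\qquad\frac1{\Delta-1},\qquad\frac1{\Delta+1},\qquad\frac2{\Delta+1}.$$
Each gives a new feature. At most four values of $s$ occur in the two graphs, and distinct values differ by at least $(\Delta+1)^{-2}$. A product of three linear forms in (6) gives $\varepsilon\ge c\Delta^{-6}$.

Theorem 5 with $\delta=1/N$ now proves statement 3 for large $N$. The constant $C_1$ depends on $\sigma_1$ but not on $\Delta$.

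**Clean accuracy.** On $G$, all feature vectors depend only on the class. The kernels reduce to matrices $\left(\begin{smallmatrix}a&b\\b&a\end{smallmatrix}\right)$ with $a\ge b\ge0$. Consider their eigenvalue ratio $(a-b)/(a+b)$.

Aggregation multiplies it by $(1-2/\Delta)^2$. An entrywise product with a multiplier of the same form cannot decrease it. The ratio of a sum is at least the smaller of the two ratios. The input has ratio one, so $\Theta_T$ has ratio at least $(1-2/\Delta)^{2T}$.

Choose $\Delta$ large enough that this is at least $N^{-1/20}$. After $t$ epochs, the residual has shrunk by a factor at most $\exp(-N^{1/20})$. All outputs are then within $o(1)$ of their labels with probability tending to one. This proves statement 1.

**Stability.** Here $\mu=1/\sqrt2$ and $\pi$ is uniform. For $\sigma\le1$ and $b\le N^{3/5}$, Theorem 6 gives $\mathcal R_b\le N^{-1/10+o(1)}$. Misclassifying a node requires changing its output by $1-o(1)$, so statement 2 follows from Markov's inequality. ∎

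## G Proof of Lemma 1

Work on the disjoint union of the two graphs. In this proof, $\lesssim$ hides a factor $(Ne^Tt/\delta)^C$. By (5), $\eta\lesssim1$. Hats denote finite-width quantities.

**Initial kernels.** Draw two independent standard Gaussian directions in parameter space. Let $Z_1^{(\ell)},Z_2^{(\ell)}$ be the corresponding directional derivatives of $Z^{(\ell)}$, divided by $p_\ell=(2\max(1,\sigma))^\ell$. Given the earlier layers, the columns of $(Z^{(\ell)},Z_1^{(\ell)},Z_2^{(\ell)})$ are independent centered Gaussians with a common covariance $\Sigma_\ell$.

Each entry of $\Sigma_{\ell+1}$ is a linear combination, with total absolute weight at most $C$, of column averages of
$$\phi(z_u)\phi(z_v),\qquad\phi(z_u)\phi'(z_v)z_{i,v},\qquad\phi'(z_u)\phi'(z_v)z_{i,u}z_{j,v}\qquad(i,j\in\{1,2\}).$$
Replacing averages by expectations gives the recursion solved by
$$\Sigma_\ell^\infty=\operatorname{diag}\big(K_\ell,\ p_\ell^{-2}\Theta_\ell,\ p_\ell^{-2}\Theta_\ell\big).$$
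Its entries are bounded by (3). The displayed functions have second derivatives of polynomial growth. By Gaussian interpolation, their expectations are Lipschitz in the covariance on bounded sets.

Chebyshev's inequality, a union bound and induction give $\|\Sigma_T-\Sigma_T^\infty\|_{\max}\lesssim m^{-1/4}$ outside an event of probability $\lesssim m^{-1/2}$. The $L^4$ norms of the entries are at most $C^T$, by Minkowski's inequality and induction. The exceptional event therefore contributes $\lesssim m^{-1/4}$ to moments of degree at most two.

Averaging over the two directions, the empirical tangent kernel satisfies
$$\mathbb E\hat\Theta_{uv}=p_T^2\,\mathbb E[Z_{1,u}Z_{1,v}],\qquad\mathbb E\hat\Theta_{uv}^2=p_T^4\,\mathbb E[Z_{1,u}Z_{1,v}Z_{2,u}Z_{2,v}],$$
where the variables belong to layer $T$. Wick's formula gives $\mathbb E(\hat\Theta_{uv}-\Theta_T(u,v))^2\lesssim m^{-1/4}$.

Conditionally on the hidden layers, $\hat f_0$ is Gaussian with covariance $\hat K$, the first block of $\Sigma_T$. Couple it with $f_0$ using the same standard Gaussian vector, and use $\|\hat K^{1/2}-K_T^{1/2}\|\le\|\hat K-K_T\|^{1/2}$. With probability at least $1-\delta/3$,
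$$\|\hat\Theta-\Theta_T\|_{\max}+\|\hat f_0-f_0\|_\infty\lesssim m^{-1/8}.$$

**Stability of gradients.** We follow the argument of [21]. Except with probability $Te^{-cm}$, we have $\|W^{(\ell)}\|\le3\sqrt m$ for all $\ell\ge2$. Let $J^{(\ell)}$ be the derivative of a given output with respect to $\phi(Z^{(\ell)})$. Given hidden layers with these norms, each entry of $J^{(\ell)}$ is Gaussian with variance at most $C^T/m$. With probability at least $1-\delta/3$, the norm bounds hold and all these entries are $\lesssim m^{-1/4}$.

Move the parameters by at most $R\le\sqrt m$. By induction, each row of each $Z^{(\ell)}$ moves by at most $C^TR$ in Euclidean norm. For $\ell<T-1$, backpropagation gives
$$J^{(\ell)}=\frac\sigma{\sqrt m}P^\top\big(\phi'(Z^{(\ell+1)})\circ J^{(\ell+1)}\big)W^{(\ell+1)\top}.$$
Measure matrices by the sum of their row norms, in which $P^\top$ is a contraction. The change in $J^{(T-1)}$ is at most $\sigma R/\sqrt m$. Each backward step multiplies the existing error by at most $C$. The change in weights adds $\lesssim Rm^{-1/2}$, and the change in $\phi'$ adds $\lesssim Rm^{-1/4}$.

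The gradient with respect to a hidden weight matrix is
$$\frac{\sigma}{\sqrt m}\big(P\phi(Z^{(\ell-1)})\big)^\top\big(\phi'(Z^{(\ell)})\circ J^{(\ell)}\big),$$
with the evident changes in the first and last layers. Thus every output gradient has norm $\lesssim1$ and changes by $\lesssim Rm^{-1/4}$.

**Dynamics.** With probability at least $1-\delta/3$, (3) and (4) bound all limiting outputs up to epoch $t$ by $\lesssim1$. As long as $\|\hat f_s-f_s\|_\infty\le1$, each finite-width step has length $\lesssim1$. The parameters therefore stay in a ball of radius $R\lesssim1$, which can be fixed in advance.

Define $\hat\vartheta_0=0$ and
$$\hat\vartheta_{s+1}=\hat\vartheta_s-\frac\eta n\sum_{i\in I}y_i\,\zeta'(y_i\hat f_s(i))\,\Psi_i .$$
The mean value theorem and the preceding estimates give
$$|\hat f_s(v)-f_0(v)-\langle\Psi_v,\hat\vartheta_s\rangle|\lesssim m^{-1/8}.$$
So $\hat\vartheta_s$ follows the limiting gradient descent with error $\lesssim m^{-1/8}$ per step. A gradient step on a convex $L$-smooth function is nonexpansive when $\eta\le1/L$. The errors therefore only add, and $\|\hat f_s-f_s\|_\infty\lesssim m^{-1/8}$. For the stated width this is at most $\delta$, which closes the induction. ∎
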